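\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\PE}{\mathcal P_E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\hM}{\widehat M}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\optspace}{\textsc{OptSpace}}

\begin{document}

\title{When Does the Fit Error Certify the Prediction Error?\\
A Sharp Threshold for Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the test by which matrix completion algorithms decide to stop: an estimate is accepted once it fits the observed entries well enough. Let $M$ be an incoherent matrix of rank $r$ with smallest nonzero singular value $\Sigma_r$, and let each entry be observed with probability $p$. We show that the test has a sharp threshold at fit error $p\Sigma_r$. Below it, every matrix of rank at most $r$, incoherent or not, has prediction error at most a constant times its rescaled fit error, and the unregularized cost has no stationary point other than $M$. Above it, the prediction error is unbounded. For small $p$ we find the worst prediction error below the threshold, which follows a universal curve. We also show that at $t$ times the threshold about $t^2$ rows and columns can be lost, and no more. The results hold with the optimal number $O(\mu_0 rn\log n)$ of observations, for any condition number.
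\end{abstract}

\section{Introduction}

In this paper we study what can be concluded about a low-rank estimate $\hM$ of an $m\times n$ matrix $M$ from its agreement with $M$ on a random set $E$ of entries. The question arises whenever a completion algorithm has to stop. The algorithm can measure the \emph{fit error} $\|\PE(\hM-M)\|_F$, where $\PE$ keeps the entries in $E$, but its user cares about the \emph{prediction error} $\|\hM-M\|_F$.

The implementation of \optspace{} by Keshavan and Oh \cite{KO} halts when the relative fit error drops below a tolerance. They support this rule with an experiment in which the two errors track each other. Their implementation also omits the penalty that keeps the iterates incoherent in the analysis of \cite{KMO}. Hence all that is known about the output is that it has rank at most $r$ and a small fit error. We ask how large the prediction error of such a matrix can be.

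\subsection{Prior and related work}

On the side of recovery, a line of work starting with \cite{CR,CT} has determined how many entries are needed to reconstruct a $\mu_0$-incoherent matrix. The optimal order $\mu_0rn\log n$ was recently attained for nuclear norm minimization by Hariri \cite{Ha} and by Yan et al.\ \cite{Yan}, and for a nonconvex algorithm in \cite{Hb}. These theorems concern the output of a particular method. They do not cover other low-rank matrices that fit the data.

On the side of certification, Cai, Cand\`es and Shen \cite{CCS} motivate the stopping rule by the fact that sampling nearly preserves the norm of a fixed, well-spread matrix. An estimate computed from the data is not fixed. Uniform versions of this fact restrict the matrices to be incoherent or to have no large entries \cite{KMO,MJD,NW}.

Such restrictions can be dropped close to $M$, within a distance of order $\sqrt p\,\Sigma_r$ \cite{WCCL}. In particular, Cai, Lu and You \cite[Theorem 4.1]{CLY} prove at the optimal sampling rate that Riemannian gradient descent converges from every rank-$r$ matrix with $\|\hM-M\|_F\le\sqrt p\,\Sigma_r/128$. This hypothesis is on the prediction error, which is the quantity that we want to certify. The case of zero fit error is the question of unique completion, studied in \cite{SC} for generic matrices and in \cite{BLWZ} for incoherent ones.

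It is known that the unrestricted problem can degenerate. A rank-constrained least squares problem with missing entries need not have a minimizer \cite{GG}, and the cost on the Grassmann manifold can be discontinuous \cite{DKM}. Kelner et al.\ \cite{Kel} observed that large errors missed by the sample are confined to a small fraction of the rows and columns. Their algorithm completes most rows and columns first and then repairs the others, using $nr^{2+o(1)}$ entries up to logarithms in the incoherent case. Our proof has the same two stages. We are not aware of earlier work that finds the fit error at which degeneration begins, or the number of rows and columns that it affects.

\subsection{Contributions and outline}

Our main result is that the fit error certifies the prediction error up to the level $p\Sigma_r$, and not beyond. The constant in this threshold is sharp, the sampling rate is of optimal order, and nothing is assumed about the estimate except its rank. Next, for small $p$, we compute the worst prediction error at each level below the threshold. Finally, we count the rows and columns that can be lost above it, again with a sharp constant.

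The key step is to show that every rank-$r$ matrix is as accurate as its fit error suggests, once a few rows and columns are removed. To prove this we add $r$ rows and $r$ columns to the error matrix, which eliminates the condition number, and then rescale the other rows and columns by minimizing a nuclear norm. The rescaling is in the spirit of the leverage-reducing weights of Cohen et al.\ \cite{Coh}. Our concentration argument splits the entries by magnitude as in Haviv and Regev \cite{HR}. It pays for the approximations at all scales with one convex potential, as Burstein, Iosevich and Krause \cite{BIK} do for Fourier sampling. Our potential is built on the log-determinant regularizer of Christiano \cite{Chr}.

Section 2 defines the model, Section 3 states the results, and Section 4 applies them to \optspace. The proofs are in the appendices.

\section{The model definition}

Let $m\le n$ and $n\ge2$. The unknown matrix $M\in\R^{m\times n}$ is fixed, has rank $r\ge1$, and has singular value decomposition $M=U\Sigma V^T$. Here $U^TU=V^TV=\Id$, and the singular values are $\Sigma_1\ge\dots\ge\Sigma_r>0$. We assume only the standard incoherence condition
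\begin{equation}\label{eq:inc}
\|U^Te_i\|^2\le\mu_0r/m,\qquad \|V^Te_j\|^2\le\mu_0r/n\qquad\text{for all } i,j.
\end{equation}
Each entry belongs to $E$ independently with probability $p$, and $\PE$ sets the entries outside $E$ to zero.

A \emph{candidate} is any $\hM\in\R^{m\times n}$ of rank at most $r$. It may depend on $E$ and $M$ in any way. Define its normalized fit error and the corresponding sublevel sets by
\[
t(\hM)=\frac{\|\PE(\hM-M)\|_F}{p\,\Sigma_r},\qquad
\cS(t)=\{\hM:\ \rank\hM\le r,\ t(\hM)\le t\}.
\]
For a fixed matrix $\Delta$ we have $\mathbb E\|\PE(\Delta)\|_F^2=p\|\Delta\|_F^2$. So the prediction error that the fit error suggests is $\|\PE(\hM-M)\|_F/\sqrt p=t(\hM)\sqrt p\,\Sigma_r$.

\optspace{} minimizes
\[
F(X,Y)=\min_{S\in\R^{r\times r}}\tfrac12\|\PE(XSY^T-M)\|_F^2
\]
over pairs of $r$-dimensional subspaces, represented by orthogonal bases $X$ and $Y$. With $\hM=XSY^T$ for the optimal $S$, the two components of the gradient are $\PE(\hM-M)YS^T$ and $\PE(\hM-M)^TXS$. Accordingly, we call a candidate \emph{stationary} if
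\begin{equation}\label{eq:stat}
\PE(\hM-M)\,\hM^T=0\qquad\text{and}\qquad\hM^T\,\PE(\hM-M)=0.
\end{equation}

Throughout, $\delta\in(0,1/2]$ is an accuracy parameter, and $C(\delta)$ and $c(\delta)$ denote sufficiently large and sufficiently small positive constants that depend only on $\delta$. All our theorems and propositions assume
\begin{equation}\label{eq:rate}
p\ \ge\ C(\delta)\,\frac{\mu_0r\log n}{m},
\end{equation}
that is, $\mathbb E|E|\ge C(\delta)\mu_0rn\log n$. They hold on one event of probability at least $1-n^{-3}$, simultaneously for all candidates. This is the meaning of ``with high probability'' below.

\section{The stopping rule}

\subsection{The threshold}

An example explains the scale. Let $M$ be the $n\times n$ all-ones matrix, so that $\Sigma_r=n$. Set to zero the roughly $pn$ columns that are observed in the first row. This spoils about $(pn)^2$ observed entries, so the fit error is about $pn=p\Sigma_r$. The first row now vanishes wherever it is observed. It can be multiplied by any number without changing the rank or the fit error.

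The following theorem says that this construction works for every incoherent $M$, and that there is no cheaper way to hide a large error. It is proved in Appendix~\ref{app:threshold}.

\begin{thm}\label{thm:threshold}
With high probability the following hold.
\begin{itemize}
\item[(a)] Every $\hM\in\cS(1-\delta)$ has rank $r$ and satisfies
\[
\|\hM-M\|_F\le\frac{128}{\delta^3}\cdot\frac{\|\PE(\hM-M)\|_F}{\sqrt p}.
\]
In particular, $\cS(1-\delta)$ is compact.
\item[(b)] The only stationary candidate in $\cS(1-\delta)$ is $M$.
\item[(c)] If $p\le1/2$, then $\cS(1+\delta)$ contains an affine line.
\end{itemize}
\end{thm}

\subsection{Prediction error below the threshold}

One can also shrink the columns in the example by a factor $1-s$, and spend the rest of the fit error on the partly hidden row. This leads to the function
\[
\Phi(t)=\max_{0\le s\le t}\left(s^2+\frac{t^2-s^2}{(1-s)^2}\right)^{1/2},\qquad 0\le t<1.
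\]
It is increasing and satisfies $t\le\Phi(t)\le t/(1-t)$. The second summand is largest at $s=t^2$, where it equals $t^2/(1-t^2)$. Hence $\Phi(t)\sim(1-t^2)^{-1/2}$ as $t\to1$. We prove in Appendix~\ref{app:profile} that this strategy is optimal.

\begin{thm}\label{thm:profile}
With high probability, for all $0<t\le1-\delta$ such that $t\sqrt p\le c(\delta)$,
\[
(1-\delta)\,\Phi(t)\ \le\ \max_{\hM\in\cS(t)}\frac{\|\hM-M\|_F}{\sqrt p\,\Sigma_r}\ \le\ (1+\delta)\,\Phi(t).
\]
\end{thm}

For small $p$ this covers all $t\le1-\delta$. The curve does not depend on the rank, the aspect ratio, the singular vectors or the other singular values. For small $t$ and any $p$, the theorem says that the rescaled fit error bounds the prediction error with a constant close to one.

\subsection{Prediction error above the threshold}

Above the threshold, the fit error still certifies most of the matrix. For a set $I$ of rows and a set $J$ of columns, let $A_{IJ}$ denote the matrix $A$ with the entries outside $I\times J$ set to zero. The next result is proved in Appendix~\ref{app:count}.

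\begin{thm}\label{thm:count}
With high probability the following hold, where $t=t(\hM)$.
\begin{itemize}
\item[(a)] For every candidate $\hM$ there are $I,J$ with $|I^c|+|J^c|\le C(\delta)\,t^2\log n$ and
\[
\|(\hM-M)_{IJ}\|_F\le(1+\delta)\,\|\PE(\hM-M)\|_F/\sqrt p.
\]
\item[(b)] For every candidate $\hM$ with $t\sqrt p\le c(\delta)$ there are $I,J$ with $|I^c|+|J^c|\le(1+\delta)\,t^2$ and
\[
\|(\hM-M)_{IJ}\|_F\le C(\delta)\,\|\PE(\hM-M)\|_F/\sqrt p.
\]
\item[(c)] For every integer $1\le k\le1/(2p)$ there are candidates $\hM_\alpha$, $\alpha\in\R$, with $t(\hM_\alpha)^2\le(1+\delta)k$, such that $\|(\hM_\alpha-M)_{IJ}\|_F\to\infty$ as $\alpha\to\infty$ whenever $|I^c|+|J^c|<k$.
\end{itemize}
\end{thm}

Thus, as long as $kp$ is small, the fit error needed to lose $k$ rows or columns is $\sqrt k\,p\Sigma_r$, up to a factor close to one.

\subsection{Necessity of the assumptions}

The order of \eqref{eq:rate} cannot be improved, by the coupon collector argument of \cite{CT}. Suppose that $\ell=m/(\mu_0r)$ is an integer, and take $M$ with a left singular vector $u$ supported on $\ell$ rows, as \eqref{eq:inc} allows. If $p\le\min\{1/2,\log n/(4\ell)\}$, each column has no observation in these rows with probability at least $e^{-2p\ell}\ge n^{-1/2}$. With probability at least $1-e^{-\sqrt n}$ this happens for some column $j$. Then $M+\alpha ue_j^T\in\cS(0)$ for all $\alpha$.

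The bound on the rank is also needed. If the rank is overestimated by one, the matrices $M+\alpha e_ie_j^T$ with $(i,j)\notin E$ pass the test at every tolerance.

\section{Consequences for \optspace}

\subsection{Exact matrix completion}

The rule in \cite{KO} accepts $\hM$ when $\|\PE(\hM-M)\|_F<\delta_{\rm tol}\|\PE(M)\|_F$. By Lemma~\ref{lem:nbhd}(a) below, $\|\PE(M)\|_F$ is within a factor $1\pm\delta$ of $\sqrt p\,\|M\|_F$. The critical tolerance is therefore
\[
\delta_*=\sqrt p\;\frac{\Sigma_r}{\|M\|_F},
\]
which lies between $(\Sigma_r/\Sigma_1)\sqrt{p/r}$ and $\sqrt{p/r}$. When $\delta_{\rm tol}$ is much smaller than $\delta_*$, every accepted candidate has relative prediction error at most about $\delta_{\rm tol}$. This justifies the rule for any algorithm that returns a matrix of rank at most $r$.

Below the threshold, gradient descent needs no incoherence penalty. We use backtracking in its standard form. At $\mathbf x=(X,Y)$, with $\mathbf w=\grad F(\mathbf x)$, a fixed initial step $h$ is halved until $F(\mathbf x-h\mathbf w)\le F(\mathbf x)-\frac h2\|\mathbf w\|^2$. The bases are renormalized after each step. The following is proved in Appendix~\ref{app:descent}.

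\begin{propo}\label{pro:descent}
With high probability, for every initial point with $F(X,Y)\le\frac12(1-\delta)^2p^2\Sigma_r^2$, the estimates produced by gradient descent with backtracking converge to $M$.
\end{propo}

Given a lower bound on $\Sigma_r$, this hypothesis can be checked from the data. We do not claim that the spectral initialization satisfies it, or that other stationary points appear immediately above the threshold.

\subsection{Approximate matrix completion}

Suppose that we observe $\PE(M+Z)$, where the noise $Z$ is arbitrary and may depend on $E$. Let $\zeta=\|\PE(Z)\|_F$. A candidate that fits the data at least as well as $M$ has $\|\PE(\hM-M)\|_F\le2\zeta$. Theorem~\ref{thm:threshold}(a) therefore gives the following.

\begin{propo}
With high probability, for every $Z$ with $\zeta\le\frac12(1-\delta)p\Sigma_r$, the minimum of $\|\PE(\hM-M-Z)\|_F$ over all candidates is attained. Every minimizer satisfies $\|\hM-M\|_F\le256\,\delta^{-3}\zeta/\sqrt p$.
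\end{propo}

For nuclear norm minimization, the bound of Cand\`es and Plan \cite{CP} is of order $\sqrt m\,\zeta/\sqrt p$. Krahmer and St\"oger \cite{KS} showed that a dimension-dependent factor does occur for small adversarial noise. The rank-constrained problem has no such factor in this range. The statement concerns its minimizers, and gives no running time.

\appendix

\section{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

In all the appendices we scale $M$ so that $\Sigma_r=1$, and we put $\nu=\mu_0r/m$. For a candidate $\hM$ we write
\[
\Delta=\hM-M,\qquad \eta=\|\PE\Delta\|_F=pt,\qquad \beta=\eta/\sqrt p=t\sqrt p,\qquad\text{so that }\ \beta^2=t\eta.
\]
A single set as a subscript, as in $U_I$, means that the rows outside the set are replaced by zero. We write $\partial i$ for the set of columns observed in row $i$, and $\partial j$ for the set of rows observed in column $j$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the largest absolute value of an entry.

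We fix $\gamma\le\delta/100$, small enough in terms of $\delta$, and take $c(\delta)=\gamma$. Constants in $O(\cdot)$ depend on $\delta$ but not on $\gamma$, and $C$ denotes a numerical constant. We use \eqref{eq:rate} in the form $p\ge C\gamma^{-10}\nu\log n$. In particular, $\nu\le\gamma^2p$.

All the randomness enters through two lemmas, which are proved in Appendices~\ref{app:key} and~\ref{app:nbhd}.

\begin{lemma}\label{lem:key}
With probability at least $1-n^{-5}$, for every candidate there are sets $I,J$ such that
\begin{gather}
|I^c|+|J^c|\le C\gamma^{-8}t^2\log n,\qquad \|U_{I^c}\|_F^2+\|V_{J^c}\|_F^2\le\gamma^2\beta^2,\label{eq:few}\\
\sqrt p\,\|\Delta_{IJ}\|_F\le\|\PE\Delta_{IJ}\|_F+\gamma\eta.\label{eq:core}
\end{gather}
\end{lemma}

\begin{lemma}\label{lem:nbhd}
With probability at least $1-n^{-5}$, the following hold, together with their analogues for the columns and $U$.
\begin{itemize}
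\item[(a)] For every row $i$, the singular values of $V_{\partial i}$ lie in $[(1-\gamma)\sqrt p,\,(1+\gamma)\sqrt p]$.
\item[(b)] In every set $\cA$ of at most $\gamma/p$ rows, at least $(1-\gamma)|\cA|$ rows $i$ can be assigned pairwise disjoint sets $N_i\subseteq\partial i$ with $\sigma_{\min}(V_{N_i})\ge(1-2\gamma)\sqrt p$.
\end{itemize}
\end{lemma}

In Appendices~\ref{app:threshold}--\ref{app:descent} we assume that both events hold. Applying (a) to each column gives
\begin{equation}\label{eq:upper}
\|\PE(UQ)\|_F\le(1+\gamma)\sqrt p\,\|Q\|_F\qquad\text{for all }Q\in\R^{r\times n}.
\end{equation}

\subsection{Restoring rows and columns}

Let $\hM$ be a candidate with $\beta\le1-\delta$, and take $I,J$ from Lemma~\ref{lem:key}. Put $\eta_0=\|\PE\Delta_{IJ}\|_F$. By \eqref{eq:core}, $\|\Delta_{IJ}\|_F\le(1+\gamma)\beta$. Define
\[
L=(U_I^TU_I)^{-1}U_I^T,\qquad R=V_J(V_J^TV_J)^{-1}.
\]
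By \eqref{eq:few}, both Gram matrices are at least $(1-\gamma^2)\Id$. Hence $\|L\|,\|R\|\le1+\gamma$, and $LU=V^TR=\Id$.

The matrix $\Gamma=L\Delta R=L\Delta_{IJ}R$ has $\|\Gamma\|_F\le(1+\gamma)^3\beta\le1-\delta/2$. So $S=L\hM R=\Sigma+\Gamma$ is invertible, with $\|S^{-1}\|\le2/\delta$. It follows that $\hM$ has rank exactly $r$, and therefore
\begin{equation}\label{eq:skeleton}
\hM=(\hM R)\,S^{-1}(L\hM).
\end{equation}
In particular, the rows of $\hM$ are combinations of the rows of $\Sigma^{-1}L\hM$. Their restrictions to $J$ lie in the range of the first of the two matrices
\[
\hV=V_J+\Delta_{IJ}^TL^T\Sigma^{-1},\qquad \hU=U_I+\Delta_{IJ}R\,\Sigma^{-1}.
\]
The second plays the same role for the columns. By \eqref{eq:few} and \eqref{eq:core},
\begin{equation}\label{eq:Vhat}
\max\{\|\hV-V\|_F,\ \|\hU-U\|_F\}\le\eta_0/\sqrt p+4\gamma\beta\le2\beta.
\end{equation}
Call a row $i$ \emph{$\lambda$-visible} if $\|\hV_{\partial i}x\|\ge\lambda\sqrt p\,\|\hV x\|$ for all $x\in\R^r$. Visible columns are defined in the same way with $\hU$.

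\begin{lemma}\label{lem:restore}
Let $I_1\subseteq I^c$ and $J_1\subseteq J^c$ consist of $\lambda$-visible rows and columns, where $\lambda>0$. Put $\eta_1=\|\PE\Delta_{I_1J}\|_F$, $\eta_2=\|\PE\Delta_{IJ_1}\|_F$, $\omega=\min\{1,\gamma t\}$ and
\[
y_k=\frac{\eta_k+2\omega\eta}{\lambda\sqrt p}+2\gamma\beta,\qquad k=1,2.
\]
Then $\|\Delta_{I_1J}\|_F\le y_1$, $\|\Delta_{IJ_1}\|_F\le y_2$ and $\|\Delta_{I_1J_1}\|_F\le5y_1y_2/\delta$.
\end{lemma}

\begin{proof}
Let $\Pi_1=\Id-UL$ and $\Pi_2=\Id-RV^T$, so that $\Pi_1M=0$ and $M\Pi_2=0$. Then
\begin{equation}\label{eq:split}
\Delta=\Pi_1\hM+UL\Delta.
\end{equation}
Thus $\Delta_{I_1J}=\Xi_1+\Theta$, where $\Xi_1=(\Pi_1\hM)_{I_1J}$ and $\Theta=U_{I_1}L\Delta_{IJ}$. By \eqref{eq:few}, $\|\Theta\|_F\le2\gamma\beta^2=2\gamma t\eta$. By \eqref{eq:upper}, $\|\PE\Theta\|_F\le(1+\gamma)^3\eta$. Together these give $\|\PE\Theta\|_F\le2\omega\eta$.

The rows of $\Xi_1$ lie in the range of $\hV$, so visibility gives
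\[
\lambda\sqrt p\,\|\Xi_1\|_F\le\|\PE\Xi_1\|_F\le\eta_1+2\omega\eta.
\]
Hence $\|\Xi_1\|_F$ and $\|\Delta_{I_1J}\|_F$ are both at most $y_1$. By symmetry, $\Xi_2=(\hM\Pi_2)_{IJ_1}$ and $\Delta_{IJ_1}$ have norm at most $y_2$.

For the last block, restrict the identity $\Delta=UL\Delta+\Delta RV^T-U\Gamma V^T+\Pi_1\hM\Pi_2$ and use \eqref{eq:skeleton}. This yields
\[
\Delta_{I_1J_1}=U_{I_1}L\Delta_{IJ_1}+\Delta_{I_1J}RV_{J_1}^T-U_{I_1}\Gamma V_{J_1}^T+\Xi_1RS^{-1}L\,\Xi_2.
\]
The norm is at most $2\gamma\beta(y_1+y_2)+\gamma^2\beta^2+3y_1y_2/\delta$. Since $2\gamma\beta\le y_k$, this is at most $5y_1y_2/\delta$.
\end{proof}

\subsection{Proof of the three claims}

\emph{Part (a).} Let $t\le1-\delta$ and put $s=\eta_0/p\le t$. Then $\beta\le1-\delta$, so $\hM$ has rank $r$. By Lemma~\ref{lem:nbhd}(a) and \eqref{eq:Vhat}, every row $i$ satisfies
\[
\|\hV_{\partial i}x\|\ge(1-s-5\gamma)\sqrt p\,\|x\|,\qquad\text{while}\qquad\|\hV x\|\le(1+2\beta)\|x\|.
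\]
So all rows, and likewise all columns, are $\lambda$-visible with
\begin{equation}\label{eq:lambda}
\lambda=\frac{1-s-5\gamma}{1+2\beta}\ge\frac\delta4.
\end{equation}
Apply Lemma~\ref{lem:restore} with $I_1=I^c$ and $J_1=J^c$. We have $\omega\le\gamma$ and $y_k\le5\beta/\delta$. Adding the four blocks gives
\[
\|\Delta\|_F\le(1+\gamma)\beta+10\beta/\delta+125\beta^2/\delta^3\le128\beta/\delta^3.
\]

\emph{Part (b).} Suppose in addition that $\hM$ is stationary. By \eqref{eq:stat}, $\PE\Delta$ is orthogonal to every matrix of the form $Q\hM$ or $\hM Q$. Restricting \eqref{eq:split} to the rows in $I^c$, we get
\[
\|\PE\Delta_{I^c}\|_F^2=\langle\PE\Delta_{I^c},\,U_{I^c}L\Delta\rangle.
\]
Hence, by part (a),
\[
\eta_1\le\|\PE\Delta_{I^c}\|_F\le2\gamma\beta\|\Delta\|_F=O(\gamma\beta^2)=O(\gamma\eta).
\]
The same holds for $\eta_2$. So $y_1,y_2=O(\gamma\beta)$, and Lemma~\ref{lem:restore} improves part (a) to $\|\Delta\|_F\le(1+O(\gamma))\beta$.

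Now let $M^+=V\Sigma^{-1}U^T$, which has operator norm one. The matrix
\[
\Delta+\Delta M^+\Delta=\hM+\hM M^+\hM-\hM M^+M-MM^+\hM
\]
is orthogonal to $\PE\Delta$. Therefore
\[
\eta^2=-\langle\PE\Delta,\,\Delta M^+\Delta\rangle\le\eta\,\|\Delta\|_F^2\le(1+O(\gamma))\,t\,\eta^2.
\]
Since $t\le1-\delta$ and $\gamma$ is small, $\eta=0$. Part (a) then gives $\hM=M$.

\medskip
\emph{Part (c).} Let $u,v$ be the last columns of $U,V$. For a set $\cA$ of $k$ rows, let $\mathbf 1_\cA$ be its indicator vector and put $N=\bigcup_{i\in\cA}\partial i$. For $s\in[0,1]$ and $\alpha\in\R$, the matrix
\[
\hM=M-uv^T+(u+\alpha\mathbf 1_\cA)(v-sv_N)^T
\]
is a candidate, and its error is
\begin{equation}\label{eq:family}
\Delta=-s\,uv_N^T+\alpha\,\mathbf 1_\cA(v-sv_N)^T.
\end{equation}
Take $s=1$ and $k\le1/(2p)$. By Lemma~\ref{lem:nbhd}(a), $\|v_N\|^2\le(1+\gamma)^2kp\le3/4$. The second term of \eqref{eq:family} vanishes on $E$. By \eqref{eq:upper}, for every $\alpha$,
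\begin{equation}\label{eq:hidden}
t(\hM)^2\le(1+\gamma)^4k\le(1+\delta)k,\qquad \|v-v_N\|^2\ge1/4.
\end{equation}
The case $k=1$ gives an affine line in $\cS(1+\delta)$. \qed

\section{Proof of Theorem \ref{thm:profile}}\label{app:profile}

\emph{Upper bound.} Since $\Phi$ is increasing, it is enough to treat a candidate with $t(\hM)=t$. We continue the proof of Theorem~\ref{thm:threshold}(a), now with $\beta\le\gamma$. By \eqref{eq:lambda}, $1/\lambda=(1+O(\gamma))/(1-s)$. From \eqref{eq:core} and Lemma~\ref{lem:restore},
\[
\|\Delta_{IJ}\|_F\le\sqrt p\,s+\gamma\beta,\qquad
y_k\le\frac{\eta_k}{\sqrt p\,(1-s)}+O(\gamma\beta),\qquad
\|\Delta_{I^cJ^c}\|_F=O(\beta^2)=O(\gamma\beta).
\]
The four blocks are disjoint, and $\eta_1^2+\eta_2^2\le\eta^2-\eta_0^2=p^2(t^2-s^2)$. Hence
\[
\|\Delta\|_F\le\sqrt p\left(s^2+\frac{t^2-s^2}{(1-s)^2}\right)^{1/2}+O(\gamma\beta)\le(1+O(\gamma))\sqrt p\,\Phi(t),
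\]
where we used $\beta=t\sqrt p\le\sqrt p\,\Phi(t)$.

\medskip
\emph{Lower bound.} Let $s_*$ attain the maximum in $\Phi(t)$, and put $a=1/(1+5\gamma)$. In \eqref{eq:family} take
\[
\cA=\{i\},\qquad s=as_*,\qquad \alpha=\frac{\sqrt{p\,(a^2t^2-s^2)}}{1-s}.
\]
Row $i$ of the first term of \eqref{eq:family} has norm at most $s\sqrt\nu\,\|v_N\|\le2\gamma sp$. Once this row is dropped, the two terms have disjoint supports. By Lemma~\ref{lem:nbhd}(a) and \eqref{eq:upper},
\[
\|\PE\Delta\|_F\le(1+\gamma)^2\big(s^2p^2+\alpha^2(1-s)^2p\big)^{1/2}+2\gamma sp\le(1+5\gamma)\,atp=tp.
\]
So the candidate lies in $\cS(t)$. Also $\|v-sv_N\|\ge1-2t\sqrt p\ge1-2\gamma$, and therefore
\begin{align*}
\|\Delta\|_F&\ge\big(s^2(1-\nu)(1-\gamma)^2p+\alpha^2(1-2\gamma)^2\big)^{1/2}-2\gamma sp\\
&\ge(1-4\gamma)\sqrt p\left(s^2+\frac{a^2t^2-s^2}{(1-s)^2}\right)^{1/2}
\ \ge\ (1-4\gamma)\,a\,\frac{1-s_*}{1-as_*}\,\sqrt p\,\Phi(t).
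\end{align*}
Since $1-s_*\ge\delta$, the factor in front of $\sqrt p\,\Phi(t)$ is $1-O(\gamma)$. \qed

\section{Proof of Theorem \ref{thm:count}}\label{app:count}

Part (a) is contained in Lemma~\ref{lem:key}.

For part (c), use \eqref{eq:family} with $s=1$ and $|\cA|=k$. This is possible because $k\le1/\nu\le m$. The bound on the fit error is in \eqref{eq:hidden}. Since $v_j^2\le\nu$ for all $j$, \eqref{eq:hidden} also shows that $v-v_N$ has at least $1/(4\nu)\ge k$ nonzero entries. If fewer than $k$ rows and columns are deleted, a nonzero entry of $\mathbf 1_\cA(v-v_N)^T$ remains, and the error there tends to infinity with $\alpha$.

We turn to part (b), where $\beta\le\gamma$. If $p>\gamma$, then $t\le\sqrt\gamma\le1-\delta$, and Theorem~\ref{thm:threshold}(a) applies with nothing deleted. So assume $p\le\gamma$. Take $I,J$ from Lemma~\ref{lem:key}, and delete only those rows of $I^c$ and columns of $J^c$ that are not $\gamma$-visible. Lemma~\ref{lem:restore} applies to the others with $y_k\le4\beta/\gamma$. So the error on what remains is at most $C(\delta)\beta$, and it remains to count the deletions.

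Let $\hV^\perp=(\Id-VV^T)\hV$ and $\hU^\perp=(\Id-UU^T)\hU$. We have
\[
\hV-V-\Delta_{IJ}^TU\Sigma^{-1}=-V_{J^c}+\Delta_{IJ}^T(L^T-U_I)\Sigma^{-1}.
\]
Since $\|L^T-U_I\|\le\gamma^2/(1-\gamma^2)\le\gamma$, the right side has Frobenius norm at most $3\gamma\beta$. Together with the same estimate for $\hU$, this gives
\[
\|\hV^\perp\|_F\le\|U^T\Delta_{IJ}(\Id-VV^T)\|_F+3\gamma\beta,\qquad
\|\hU^\perp\|_F\le\|(\Id-UU^T)\Delta_{IJ}V\|_F+3\gamma\beta.
\]
The two leading terms are the norms of orthogonal components of $\Delta_{IJ}$. Hence
\begin{equation}\label{eq:budget}
\|\hV^\perp\|_F^2+\|\hU^\perp\|_F^2\le(1+6\gamma)^2\beta^2.
\end{equation}

Let $i$ be a deleted row. There is a unit vector $x$ with $\|\hV_{\partial i}x\|<\gamma\sqrt p\,\|\hV x\|\le2\gamma\sqrt p$. Write $\hV x=V(V^T\hV x)+\hV^\perp x$, and note that $\|V^T\hV x\|\ge1-2\gamma$ by \eqref{eq:Vhat}. If $N_i\subseteq\partial i$ and $\sigma_{\min}(V_{N_i})\ge(1-2\gamma)\sqrt p$, it follows that
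\[
\|\hV^\perp_{N_i}\|_F\ge\big((1-2\gamma)^2-2\gamma\big)\sqrt p\ge(1-6\gamma)\sqrt p.
\]
By Lemma~\ref{lem:nbhd}(b), every set $\cA$ of at most $\gamma/p$ deleted rows therefore satisfies
\begin{equation}\label{eq:cost}
(1-\gamma)(1-6\gamma)^2\,p\,|\cA|\le\|\hV^\perp\|_F^2.
\end{equation}
By \eqref{eq:budget}, this forces $|\cA|\le2\gamma^2/p<\lfloor\gamma/p\rfloor$. So fewer than $\lfloor\gamma/p\rfloor$ rows are deleted, and \eqref{eq:cost} holds for the set of all of them. The same argument applies to the columns and $\hU^\perp$. Adding the two bounds and using \eqref{eq:budget}, the number of deletions is at most
\[
\frac{(1+6\gamma)^2}{(1-\gamma)(1-6\gamma)^2}\,t^2\le(1+\delta)\,t^2.
\]
This completes the proof. \qed

\section{Proof of Proposition \ref{pro:descent}}\label{app:descent}

By Theorem~\ref{thm:threshold}(a), $\cS(1-\delta)$ is a compact set of matrices of rank $r$. The map that sends such a matrix to its column and row spaces is continuous. Its image is the sublevel set $\mathcal L=\{F\le\frac12(1-\delta)^2p^2\}$, which is therefore compact.

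At each point of $\mathcal L$ the linear map $S\mapsto\PE(XSY^T)$ is injective, since otherwise $\cS(1-\delta)$ would contain a line. Injectivity is an open condition, so $F$ and the optimal $S$ are smooth on a neighborhood of $\mathcal L$. By compactness there is $h_0>0$ such that every step $h\le h_0$ from a point of $\mathcal L$ passes the backtracking test.

Each iteration thus stays in $\mathcal L$ and lowers $F$ by at least a fixed multiple of $\|\grad F\|^2$. So the gradients tend to zero, and every limit point of the estimates is a stationary candidate in $\cS(1-\delta)$. By Theorem~\ref{thm:threshold}(b) and compactness, the estimates converge to $M$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}

\subsection{A uniform sampling inequality}

Let $\cT=\{UQ_1^T+Q_2V^T: Q_1\in\R^{n\times r},\,Q_2\in\R^{m\times r}\}$ be the tangent space at $M$. The projection of $e_ie_j^T$ onto $\cT$ has squared norm at most $2\nu$, so
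\begin{equation}\label{eq:tangent}
\|T\|_\infty^2\le2\nu\|T\|_F^2\qquad\text{for all }T\in\cT.
\end{equation}
For a symmetric matrix $G$ of order $m+n$, let $G^{12}$ be its upper right $m\times n$ block.

\begin{lemma}\label{lem:sampling}
Let $0<\theta\le1/5$ and $C_0=1350$. With probability at least $1-n^{-5}$, for all $T\in\cT$, all $G\succeq0$ and all $b\ge\max\{\|T\|_\infty,\|G\|_\infty\}$, the matrix $W=T+G^{12}$ satisfies
\[
\|\PE W\|_F^2\ge(1-5\theta)\,p\,\|W\|_F^2-C_0\theta^{-3}\big(\nu\|T\|_F^2+b\tr G\big)\log n.
\]
\end{lemma}

\begin{proof}
By monotonicity in $b$ and homogeneity, we may assume $b=\max\{\|T\|_\infty,\|G\|_\infty\}=1$. Then $\Psi=\nu\|T\|_F^2+\tr G$ is at least $1/2$, by \eqref{eq:tangent}. We encode approximations of $W$ by short words and take a union bound over the words.

\emph{The potential.} Let $\cK$ be the compact convex set of pairs $z=(T,G)$ with $T\in\cT$, $G\succeq0$ and $\|T\|_\infty,\|G\|_\infty\le1$. On $\cK$ define
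\[
W(z)=T+G^{12},\qquad \psi(z)=\nu\|T\|_F^2+\tr G-\log\det(\Id+G)\ge0.
\]
The second derivative of $\psi$ in the direction $(T',G')$ is $2\nu\|T'\|_F^2+\|H\|_F^2$, where
\[
H=(\Id+G)^{-1/2}G'(\Id+G)^{-1/2}.
\]
The diagonal entries of $\Id+G$ are at most $2$, so $\|G'\|_\infty\le2\|H\|_F$. By \eqref{eq:tangent}, the second derivative is at least
\[
\|T'\|_\infty^2+\tfrac14\|G'\|_\infty^2\ge\tfrac15\|T'+(G')^{12}\|_\infty^2.
\]
Hence $\psi$ has a unique minimizer $z'$ on each nonempty closed convex set $\cK'\subseteq\cK$, and
\begin{equation}\label{eq:growth}
\psi(y)\ge\psi(z')+\tfrac1{10}\|W(y)-W(z')\|_\infty^2\qquad\text{for all }y\in\cK'.
\end{equation}

\emph{The encoding.} Let $z\in\cK$ be the given pair and $W=W(z)$. We maintain a closed convex set $\cK'$ that contains $z$, starting from $\cK'=\cK$, together with its minimizer $z'$. At level $l=0,1,2,\dots$ we do the following. While there are an entry $e$ and a sign $\varsigma$ with $\varsigma(W_e-W(z')_e)>\theta2^{-l}$, write down the letter $(e,\varsigma)$, replace $\cK'$ by
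\[
\{y\in\cK':\ \varsigma(W(y)_e-W(z')_e)\ge\theta2^{-l}\},
\]
and update $z'$. When no such entry is left, write down a separator and set $W^{(l)}=W(z')$. Thus $\|W-W^{(l)}\|_\infty\le\theta2^{-l}$.

Let $k_l$ be the number of updates at level $l$. By \eqref{eq:growth}, each of them raises $\psi(z')$ by at least $\theta^24^{-l}/10$. Since $\psi(z')\le\psi(z)\le\Psi$ at all times, every level terminates and $\sum_l4^{-l}k_l\le10\Psi/\theta^2$. Let $w_l$ be the word written up to the end of level $l$. Its length is $|w_l|=\sum_{j\le l}(k_j+1)$, so
\begin{equation}\label{eq:length}
\sum_{l\ge0}4^{-l}|w_l|=\frac43\sum_{j\ge0}4^{-j}(k_j+1)\le\frac{15\Psi}{\theta^2}.
\end{equation}
The procedure can be replayed from the word alone. So $w_l$ determines $l$ and $W^{(0)},\dots,W^{(l)}$, with no reference to $z$ or $E$.

\emph{The magnitude classes.} Let $\Omega_l$ be the set of entries $e$ for which $l$ is the first level with $|W^{(l)}_e|\ge2^{-l}$. Every entry with $W_e\ne0$ lies in exactly one $\Omega_l$. For $e\in\Omega_l$,
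\begin{equation}\label{eq:classes}
|W_e-W^{(l)}_e|\le\theta|W^{(l)}_e|\qquad\text{and}\qquad|W^{(l)}_e|\le3\cdot2^{-l}.
\end{equation}
For $l\ge1$ the second bound follows from $|W_e^{(l-1)}|<2^{1-l}$ and $\|W^{(l)}-W^{(l-1)}\|_\infty\le3\theta2^{-l}$. For $l=0$ it follows from $\|W^{(0)}\|_\infty\le2$. Define $f_l(e)=(W^{(l)}_e)^2$ on $\Omega_l$ and $f_l(e)=0$ elsewhere. This function is determined by $w_l$ and takes values in $[0,9\cdot4^{-l}]$.

\emph{The union bound.} Let $f$ be a fixed function on the entries with values in $[0,B]$. Since $1-e^{-x}\ge(1-\theta)x$ for $0\le x\le\theta$,
\[
\mathbb E\exp\Big(-\frac\theta B\sum_{e\in E}f(e)\Big)\le\exp\Big(-\frac\theta B(1-\theta)p\sum_ef(e)\Big).
\]
So $\sum_{e\in E}f(e)\ge(1-\theta)p\sum_ef(e)-Bx/\theta$, except with probability $e^{-x}$. Apply this to the function determined by each word $w$ that can occur as some $w_l$, with $x=10|w|\log n$. The alphabet has $2mn+1\le n^4$ letters, so the total failure probability is at most $\sum_{k\ge1}n^{-6k}\le n^{-5}$. Outside the failure event, \eqref{eq:classes} gives, for every $z$,
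\[
\|\PE W\|_F^2\ge(1-\theta)^2\sum_l\sum_{e\in E}f_l(e)
\ge\frac{(1-\theta)^3}{(1+\theta)^2}\,p\,\|W\|_F^2-\frac{90\log n}{\theta}\sum_l4^{-l}|w_l|.
\]
The lemma follows from \eqref{eq:length}.
\end{proof}

\subsection{Bordering and reweighting}

Set $\theta=\gamma^2/12$ and $\tau=\theta^4p/(49C_0\log n)$. The sampling condition gives $\tau\ge128\nu/\gamma^2$. Assume the event of Lemma~\ref{lem:sampling}, and let $\hM$ be any candidate. The rest of the argument is deterministic.

\emph{Step 1: the bordered matrix.} Assign a weight $d_a\in(0,1]$ to each of the $m+n$ rows and columns of $M$. Let $D_1$ and $D_2$ be the diagonal matrices of row and column weights, and put
\[
K(d)=\begin{pmatrix}-\Sigma^{-1}&V^TD_2\\ D_1U&D_1\Delta D_2\end{pmatrix},\qquad
K_0=\begin{pmatrix}-\Sigma^{-1}&V^T\\ U&0\end{pmatrix}.
\]
The Schur complement of $-\Sigma^{-1}$ in $K(d)$ is $D_1\hM D_2$, so $\rank K(d)\le2r$. Also
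\begin{equation}\label{eq:K0}
K_0=\begin{pmatrix}\Id&0\\0&U\end{pmatrix}\begin{pmatrix}-\Sigma^{-1}&\Id\\ \Id&0\end{pmatrix}\begin{pmatrix}\Id&0\\0&V\end{pmatrix}^T.
\end{equation}
The middle factor has the eigenvalues $(-x\pm\sqrt{x^2+4})/2$ with $x=1/\Sigma_k\in(0,1]$. So $K_0$ has $2r$ nonzero singular values, all between $(\sqrt5-1)/2$ and $2$, whatever the condition number of $M$.

\emph{Step 2: the weights.} Choose $d\in(0,1]^{m+n}$ to minimize
\[
\|K(d)\|_*-\tau\sum_a\log d_a,
\]
where $\|\cdot\|_*$ is the nuclear norm. A minimizer exists because the function is continuous and tends to infinity when any weight tends to zero. Write $K=K(d)$ and $W=D_1\Delta D_2$. Let $I$ and $J$ be the rows and columns of weight one, and let $q=|I^c|+|J^c|$.

Take a singular value decomposition $K=Q_1\Lambda Q_2^T$ with $\Lambda$ of order $2r$, and let
\[
P=\begin{pmatrix}Q_1\Lambda^{1/2}\\ Q_2\Lambda^{1/2}\end{pmatrix},\qquad\text{so that }\ \|K\|_*=\tfrac12\|P\|_F^2.
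\]
Each weight $d_a$ corresponds to a row $P_a$ of $P$. Multiplying $P_a$ by $c$ gives a factorization of the matrix in which $d_a$ is replaced by $cd_a$. Since $\|AB^T\|_*\le\frac12(\|A\|_F^2+\|B\|_F^2)$ for all $A,B$, minimality implies
\[
\tfrac12(c^2-1)\|P_a\|^2-\tau\log c\ge0\qquad\text{for }0<c\le1/d_a.
\]
Letting $c\to1$ from each admissible side, we obtain
\begin{equation}\label{eq:rows}
\|P_a\|^2\le\tau\quad\text{for all }a,\qquad\text{with equality if }d_a<1.
\end{equation}

\emph{Step 3: comparing the factors.} Define $P_0$ from $K_0$ in the same way. The matrix $\frac12PP^T$ is the projection of $\left(\begin{smallmatrix}0&K\\K^T&0\end{smallmatrix}\right)$ onto the positive semidefinite cone. This projection is a contraction in the Frobenius norm, so
\[
\|PP^T-P_0P_0^T\|_F^2\le8\|K-K_0\|_F^2\le8\big(\|W\|_F^2+q\nu\big).
\]
We use the following inequality of Tu et al.\ \cite[Lemma 5.4]{Tu}. For any $P,P_0$ of the same size, with $P_0$ of full column rank,
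\[
2(\sqrt2-1)\,\sigma_{\min}(P_0)^2\min_{O\text{ orthogonal}}\|P-P_0O\|_F^2\le\|PP^T-P_0P_0^T\|_F^2.
\]
Here $\sigma_{\min}(P_0)^2\ge\sqrt5-1$, and $2(\sqrt2-1)(\sqrt5-1)>1$. After replacing $P_0$ by a suitable $P_0O$, we have
\begin{equation}\label{eq:procrustes}
\|P-P_0\|_F^2\le8\big(\|W\|_F^2+q\nu\big).
\end{equation}

Let $A\in\R^{m\times2r}$ and $B\in\R^{n\times2r}$ consist of the rows of $P$ that correspond to the rows and columns of $M$. Define $A_0,B_0$ from $P_0$ likewise. Then $AB^T=W$ and $A_0B_0^T=0$. By \eqref{eq:K0}, $A_0=U\Gamma_1$ and $B_0=V\Gamma_2$ with $\|\Gamma_1\|,\|\Gamma_2\|\le\sqrt2$. So the rows of $A_0$ and $B_0$ have norm at most $\sqrt{2\nu}\le\frac12\sqrt\tau$.

Put $H_1=A-A_0$, $H_2=B-B_0$ and $H=\binom{H_1}{H_2}$. By \eqref{eq:rows}, all rows of $H$ have norm at most $\frac32\sqrt\tau$, and the $q$ rows with $d_a<1$ have norm at least $\frac12\sqrt\tau$. Thus $q\tau/4\le\|H\|_F^2$. Since $\tau\ge64\nu$, this gives $8q\nu\le\frac12\|H\|_F^2$. Now \eqref{eq:procrustes} yields
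\begin{equation}\label{eq:H}
\|H\|_F^2\le16\|W\|_F^2,\qquad q\le64\|W\|_F^2/\tau.
\end{equation}

\emph{Step 4: sampling.} We have $W=T+G^{12}$, where $T=A_0H_2^T+H_1B_0^T\in\cT$ and $G=HH^T$. The bounds on the rows show that $\|T\|_\infty,\|G\|_\infty\le3\tau$. Also $\|T\|_F^2\le4\|H\|_F^2$, so
\[
\nu\|T\|_F^2+3\tau\tr G\le16(4\nu+3\tau)\|W\|_F^2\le49\tau\|W\|_F^2.
\]
The weights are at most one, so $\eta\ge\|\PE W\|_F$. By Lemma~\ref{lem:sampling} and the choice of $\tau$,
\[
\eta^2\ge(1-6\theta)\,p\,\|W\|_F^2.
\]
Hence $\|W\|_F^2\le2\beta^2$, and \eqref{eq:H} gives $q\le128\beta^2/\tau$. This implies both $q\le C\gamma^{-8}t^2\log n$ and $q\nu\le\gamma^2\beta^2$, which proves \eqref{eq:few}.

Finally, $\Delta_{IJ}=W_{IJ}=A_IB_J^T$. Replacing $A,B$ by $A_I,B_J$ changes $H$ only in the $q$ rows with $d_a<1$. These become rows of $-A_0$ or $-B_0$, of norm at most $\frac12\sqrt\tau$, so no row norm of $H$ increases. The bounds on $T$ and $G$ therefore still hold, and Lemma~\ref{lem:sampling} gives
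\[
\|\PE\Delta_{IJ}\|_F^2\ge(1-5\theta)p\|\Delta_{IJ}\|_F^2-\theta p\|W\|_F^2\ge p\|\Delta_{IJ}\|_F^2-6\theta p\|W\|_F^2.
\]
Since $6\theta p\|W\|_F^2\le12\theta\eta^2=\gamma^2\eta^2$, this proves \eqref{eq:core}. \qed

\section{Proof of Lemma \ref{lem:nbhd}}\label{app:nbhd}

We use the matrix Chernoff inequality \cite[Theorem 1.1]{Tr} in the following form. Let $Q$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $\nu$, and let $\mu_-,\mu_+$ be the extreme eigenvalues of $\mathbb EQ$. Then
\[
\mathbb P\{\lambda_{\min}(Q)\le(1-\gamma)\mu_-\}\le re^{-\gamma^2\mu_-/(3\nu)},\qquad
\mathbb P\{\lambda_{\max}(Q)\ge(1+\gamma)\mu_+\}\le re^{-\gamma^2\mu_+/(3\nu)}.
\]
Apply this to $V_{\partial i}^TV_{\partial i}$ and $U_{\partial j}^TU_{\partial j}$, which have mean $p\,\Id$. A union bound proves (a), except with probability $n^{-6}$.

For (b), fix $\cA=\{i_1<\dots<i_k\}$. Let $J_a$ be the complement of $\bigcup_{b<a}\partial i_b$, and put $N_{i_a}=\partial i_a\cap J_a$. These sets are disjoint. Say that $a$ \emph{fails} if
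\[
V_{J_a}^TV_{J_a}\succeq(1-2\gamma)\Id\qquad\text{but}\qquad\sigma_{\min}(V_{N_{i_a}})<(1-2\gamma)\sqrt p.
\]
Given the observations in the earlier rows, $a$ fails with probability at most $re^{-\gamma^2(1-2\gamma)p/(3\nu)}\le n^{-10/\gamma}$. So at least $\gamma k$ indices fail with probability at most $2^kn^{-10k}$. Summed over all sets of rows and all sets of columns, these probabilities total at most $2\sum_{k\ge1}n^{-8k}\le n^{-6}$.

If (a) holds and $k\le\gamma/p$, then $V_{J_a}^TV_{J_a}\succeq(1-(1+\gamma)^2kp)\Id\succeq(1-2\gamma)\Id$ for every $a$. The indices that do not fail thus give the required rows. \qed

\end{document}
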